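\documentclass[11pt]{scrartcl}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}

\title{Incremental Mesh Motion Techniques Accumulate Unbounded Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fluid-structure interaction (FSI) simulations the fluid mesh is often moved incrementally: in each time step, the change of the boundary displacement is extended on the current domain. Such meshes are observed to deteriorate from one oscillation to the next, even if the extension operator is learned. We prove that this is unavoidable in two large classes of techniques. In dimension $d\ge3$, for every smooth linear extension operator that depends on the current domain and on a finite-dimensional hidden state, there is an arbitrarily small periodic boundary motion under which the distortion grows exponentially. In the plane, the same holds if the operator has an integral kernel, and a counterexample shows that this condition cannot be omitted. For kernel operators without hidden state and curved interfaces, arbitrarily small closed motions invert or collapse a cell of every sufficiently fine mesh. We then consider harmonic and linear elastic extensions whose coefficients are arbitrary smooth functions of the accumulated deformation, as in Jacobian-based stiffening and in hybrid PDE-neural network models. For every such coefficient, an arbitrarily small boundary motion produces unbounded distortion. Without stiffening, exponential degeneration occurs for an open and dense set of periodic motions.
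\end{abstract}

\section{Introduction}

Many numerical methods contain a step that is chosen by experience and has no influence on the exact solution. Such steps are natural candidates for machine learning. Before a model is trained, however, one would like to know whether the class it is drawn from contains a satisfactory method at all. We study this question for the mesh motion step in arbitrary Lagrangian-Eulerian (ALE) formulations of fluid-structure interaction (FSI).

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary. Let $\Sigma\subset\partial\Omega$ be a nonempty open set, the interface. A \emph{boundary motion} is a smooth family of embeddings $\gamma_t:\partial\Omega\to\R^d$ with $\gamma_0=\id$ and $\gamma_t=\id$ outside $\Sigma$. A \emph{cycle} is a boundary motion on $[0,1]$ with $\gamma_1=\id$. We fix an arbitrary integer $k\ge1$ and call $\sup_t\|\gamma_t-\id\|_{C^k}$ the \emph{amplitude}. A mesh motion technique extends $\gamma_t$ to diffeomorphisms $\varphi_t=\id+u_t:\Ob\to\overline{\Omega_t}$. To be usable in long simulations, it has to control the \emph{distortion}
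\[
 \kappa(\varphi)=\max\big(\|D\varphi\|_{L^\infty(\Omega)},\ \|(D\varphi)^{-1}\|_{L^\infty(\Omega)}\big).
\]

The usual extensions solve a harmonic, linear elastic or biharmonic equation \cite{Wick}. In their \emph{incremental} versions, only the latest change of the boundary is extended, and the equation is posed on the current domain. One step costs one linear solve, and large displacements can be reached, especially when compressed cells are stiffened \cite{STB}. The time-continuous form of such a technique is
\begin{align}\label{eq:flow}
 \partial_t\varphi_t=v_t\circ\varphi_t,\quad \varphi_0=\id,\qquad v_t=g_t:=\partial_t\gamma_t\circ\gamma_t^{-1}\ \text{ on }\partial\Omega_t,
\end{align}
where $v_t$ depends linearly on $g_t$. If the discrete update is a nonlinear but differentiable function of the increment, vanishing at zero, it is its derivative at zero that enters \eqref{eq:flow}. We work with \eqref{eq:flow} throughout, so none of the effects below is a time-stepping error. By linearity, \eqref{eq:flow} is invariant under reparameterization of time. Hence piecewise smooth motions can be made smooth, and every cycle can be given unit duration.

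Incremental techniques are path dependent, and the mesh does not return to its initial state after a cycle. This \emph{accumulated distortion} is documented by Shamanskiy and Simeon \cite{SS}, and it has motivated several methods that refer back to a stored configuration or rebuild the mesh \cite{SS,TSTT,Li}. Haubner, Hellan, Zeinhofer and Kuchta \cite{HHZK} learn the coefficient of the equation $-\dv(\alpha(\theta,\|\nabla u\|^2)\nabla u)=0$. Their incremental version (Strategy 2) copes with the largest displacements of an FSI benchmark. Nevertheless it loses mesh quality until the simulation stops, and they repair this by resetting the mesh whenever the structure is nearly undeformed (Strategy 3). These findings are numerical. They leave open whether the drift might saturate, and whether a better operator or better training would remove it.

In this work we answer these questions for two classes of techniques. In the first class, $v_t$ is obtained from $g_t$ by an \emph{arbitrary} smooth extension operator, which may depend on $\Omega_t$ and on the state of a recurrent network. No differential equation, locality or symmetry is assumed.
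\begin{itemize}
\item There is a periodic motion of arbitrarily small amplitude for which the distortion grows exponentially (Theorem \ref{thm:exp}). For $d=2$ we assume that the operator has an integral kernel.
\item For kernel operators without hidden state, arbitrarily small cycles can move any finite set of interior nodes exactly as a large tangential displacement of the boundary would. If the interface is not flat, this destroys every sufficiently fine mesh (Theorem \ref{thm:tangle}).
\end{itemize}
In the second class, the extension is harmonic or linear elastic, and its coefficients are \emph{arbitrary} smooth functions of $(\xi,u,\nabla u)$, where $\xi$ is the reference coordinate. These techniques see the accumulated distortion and can react to it.
\begin{itemize}
\item For every such coefficient, the distortion is unbounded along a boundary motion that is arbitrarily small and tends to the identity (Theorem \ref{thm:stiff}).
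\item For constant coefficients, exponential degeneration occurs for an open and dense set of periodic motions (Theorem \ref{thm:generic}).
\end{itemize}

The closest mathematical results concern the extension problem for diffeomorphism groups. Ghys \cite{Ghys} proved for balls, and Chen and Mann \cite{CM} for all compact manifolds $W$ with boundary, that the restriction $\mathrm{Diff}_0(W)\to\mathrm{Diff}_0(\partial W)$ has no homomorphic section; see also \cite{MN}. In our language, for $\Sigma=\partial\Omega$ and no hidden state, some cycle fails to restore the mesh. This does not exclude a bounded, harmless drift. We show that the defect always has hyperbolic dynamics. As in \cite{CM}, we attach boundary points to interior points by means of stabilizers, but we have no action of the boundary group to work with. The description of net motion after a cycle as a holonomy is familiar from fluid mechanics \cite{SW,VW}, and the path dependence of rate-type elasticity laws goes back to \cite{Bernstein}. We also use ideas from the theory of Lie algebras of vector fields \cite{SP,Grabowski} and from the holonomy and orbit theorems \cite{AS,Sussmann}. The versions we need are proved below.

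Section \ref{sec:domain} treats the first class and section \ref{sec:stiff} the second. In section \ref{sec:examples} we apply the results to techniques from the literature. Appendix \ref{sec:counter} contains the planar counterexample.

\section{Class 1: Domain-Based Extension Operators}\label{sec:domain}

We consider \eqref{eq:flow} with
\begin{align}\label{eq:rule}
 v_t=E(\Omega_t,m_t)\,g_t,\qquad \dot m_t=R(\Omega_t,m_t)\,g_t .
\end{align}
Here $m_t\in\R^N$ is a hidden state with a given initial value $m_0$. The classical techniques have $N=0$.

For open $U\subset\partial\Omega$, let $\A(U)$ be the Lie algebra of smooth tangent vector fields on $\partial\Omega$ with compact support in $U$, with the topology of test functions. We write $[X,Y]=DY\,X-DX\,Y$ and denote the flow of $X$ by $e^{tX}$. A motion is \emph{sliding} if it consists of finitely many flows of fields in $\A(\Sigma)$, performed one after the other. Only sliding motions are used in this section. For these $\Omega_t=\Omega$, and we drop the domain from the notation. Then \eqref{eq:flow}, \eqref{eq:rule} is driven by the vector fields
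\[
 X_g(x,m)=\big((E(m)g)(x),\,R(m)g\big)\qquad\text{on }\Ob\times\R^N .
\]
We always assume (A), and we state when (K) is used.
\begin{itemize}
\item[(A)] The map $g\mapsto X_g$ is linear and continuous from $\A(\Sigma)$ to $C^\infty(\Ob\times\R^N)^{d+N}$. Moreover, $E(m)g=g$ on $\partial\Omega$, and the flow of each $X_g$ exists for all times.
\item[(K)] For each $p\in\Omega$, the map $g\mapsto (E(m_0)g)(p)$ is given by integration against a locally integrable kernel on $\Sigma$.
\end{itemize}
Both assumptions are inherited by open subsets of $\Sigma$.

A zero $p$ of a vector field $X$ is called \emph{hyperbolic} in this paper if $DX(p)$ has at least one eigenvalue with nonzero real part. This condition on $DX(p)$ is open. We first find a combination of Lie brackets of the $X_g$ that vanishes on $\partial\Omega$ and has a hyperbolic zero. Afterwards we realize it by a small cycle.

\subsection{Boundary points attached to a point of the domain}

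The following lemma is of Shanks--Pursell type \cite{SP}. The bracket identity in its proof is standard in that theory, cf.\ \cite{Grabowski}.

\begin{lemma}\label{lem:codim}
Let $\mathfrak a\subset\A(\Sigma)$ be a Lie subalgebra of finite codimension. Then the set $Z\subset\Sigma$ of common zeros of $\mathfrak a$ is finite, and $\A(\Sigma\setminus Z)\subset\mathfrak a$.
\end{lemma}

\begin{proof}
Let $F$ be the set of points of $\Sigma$ that have no neighborhood $U$ with $\A(U)\subset\mathfrak a$. Then $Z\subset F$, and $\A(\Sigma\setminus F)\subset\mathfrak a$ by a partition of unity. We show that $F$ is finite and contained in $Z$.

The kernel $\mathfrak b=\{X\in\mathfrak a:[X,\A(\Sigma)]\subset\mathfrak a\}$ of the action of $\mathfrak a$ on $\A(\Sigma)/\mathfrak a$ is an ideal of $\mathfrak a$ of finite codimension. Suppose that $X\in\mathfrak b$ and $\phi X\in\mathfrak b$ for a smooth function $\phi$. For all $Y\in\A(\Sigma)$,
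\[
 (X\phi)Y+(Y\phi)X=[X,\phi Y]-[\phi X,Y]\in\mathfrak a .
\]
The choice $Y=\psi X$ gives $\psi(X\phi)X\in\mathfrak a$ for all smooth $\psi$. Replacing $Y$ by $(X\phi)Y$ then gives $(X\phi)^2Y\in\mathfrak a$ for all $Y$. Therefore
\begin{align}\label{eq:crit}
 X,\ \phi X\in\mathfrak b\quad\Longrightarrow\quad X\phi=0\ \text{ on }F .
\end{align}

Suppose that $F$ contains distinct points $x_1,\dots,x_j$, where $j$ exceeds twice the codimension of $\mathfrak b$ in $\A(\Sigma)$. Choose fields $f_i$ with disjoint supports and a function $\phi$ with $(f_i\phi)(x_i)\neq0$. Some nontrivial combination $X=\sum_ic_if_i$ satisfies $X,\phi X\in\mathfrak b$, which contradicts \eqref{eq:crit}. Hence $F$ is finite.

Suppose that $x\in F$ and $f(x)\ne0$ for some $f\in\mathfrak a$. Take a chart $\theta$ around $x$ that contains no other point of $F$ and in which $f=\partial_1$. Let $\chi$ be a cutoff in this chart that equals $1$ near $x$. The polynomials $P$ with $\chi P(\theta_1)\partial_1\in\mathfrak b$ form a space of finite codimension. This space is closed under differentiation, since $[f,\mathfrak b]\subset\mathfrak b$ and $\A(\Sigma\setminus F)\subset\mathfrak b$. So it contains $1$ and $\theta_1$, which again contradicts \eqref{eq:crit}.
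\end{proof}

Until the end of section \ref{sec:hyp}, $\Sigma$ is a coordinate ball, $\res X=X|_{\partial\Omega}$, and $L$ is any Lie algebra of smooth vector fields on $\Ob$ with $\res L=\A(\Sigma)$. For $p\in\Ob$ we set
\[
 L_p=\{X\in L:X(p)=0\},\qquad S(p)=\{x\in\Sigma: X(x)=0\text{ for all }X\in L_p\}.
\]

\begin{lemma}\label{lem:S}
Let $p\in\Ob$.
\begin{itemize}
\item[(i)] We have $(d-1)\,\#S(p)\le d$ and $\A(\Sigma\setminus S(p))\subset\res L_p$.
\item[(ii)] If $x\in S(p)$ and $X\in L_p$, every eigenvalue of $D(\res X)(x)$ is an eigenvalue of $DX(p)$.
\item[(iii)] If $X\in L$ and $\res X\in\A(\Sigma\setminus S(p))$, there is $Y\in L$ with $\res Y=0$, $Y(p)=X(p)$ and $DY(p)=DX(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:codim}, applied to $\res L_p$, the set $S(p)$ is finite and the inclusion in (i) holds. The map $Y(p)\mapsto(Y(x))_{x\in S(p)}$ is well defined on the space $\{Y(p):Y\in L\}\subset\R^d$, and it is onto $\bigoplus_{x\in S(p)} T_x\Sigma$. This proves (i).

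For $X\in L_p$ and $x\in S(p)$, we have $[Y,X](p)=DX(p)Y(p)$ and $[Y,X](x)=D(\res X)(x)Y(x)$. Hence $D(\res X)(x)$ is induced by $DX(p)$ on a quotient of an invariant subspace. This proves (ii).

Let $L_p^1=\{X\in L_p:DX(p)=0\}$. This is an ideal of $L_p$ of finite codimension. Suppose that $\res L_p^1$ has a common zero $x\in\Sigma\setminus S(p)$. By (i), $\res L_p^1$ is invariant under brackets with all fields supported near $x$. So all its elements vanish to infinite order at $x$, which is impossible in finite codimension. Lemma \ref{lem:codim} now gives $X'\in L_p^1$ with $\res X'=\res X$, and $Y=X-X'$ satisfies (iii).
\end{proof}

\subsection{Existence of hyperbolic zeros}\label{sec:hyp}

We examine the hypothesis
\begin{itemize}
\item[(H)] no $Y\in L$ with $\res Y=0$ has a hyperbolic zero in $\Ob$.
\end{itemize}
By Lemma \ref{lem:S}(iii), it implies
\begin{align}\label{eq:nohyp}
 X\in L,\ \ \res X\in\A(\Sigma\setminus S(p))\quad\Longrightarrow\quad p\text{ is not a hyperbolic zero of }X .
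\end{align}

\begin{lemma}\label{lem:3d}
If $d\ge3$, then (H) is false.
\end{lemma}

\begin{proof}
Assume (H). By Lemma \ref{lem:S}(i), $S(p)$ has at most one element. Define
\[
 \pi:\Ob\to\Sigma\cup\{\infty\}\cong S^{d-1}
\]
by $\pi(p)=x$ if $S(p)=\{x\}$, and $\pi(p)=\infty$ if $S(p)=\emptyset$. We show that $\pi$ is continuous.

Let $x\in\Sigma$, let $U\subset\Sigma$ be an open neighborhood of $x$, and let $\theta\in\R^{d-1}$ be coordinates centered at $x$. For $b\in\R^{d-1}$ and symmetric matrices $B$, choose $X_{b,B}\in L$, linear in $(b,B)$, such that $\res X_{b,B}$ lies in $\A(U)$ and equals $b+B\theta$ on a fixed neighborhood of $x$. The pairs $(b,B)$ form a space of dimension $d-1+d(d-1)/2>d$. Hence, for any sequence $p_j\to p$, there are pairs $(b_j,B_j)$ of norm one such that $X_j=X_{b_j,B_j}$ vanishes at $p_j$. Along a subsequence, $X_j$ converges to a field $X=X_{b,B}$ with $(b,B)\ne0$ and $X(p)=0$. We use this construction twice.

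Suppose first that $x\in S(p)$ and $S(p_j)\cap U=\emptyset$ for all $j$. Then $b=0$, so $B$ has a nonzero real eigenvalue. By Lemma \ref{lem:S}(ii), $p$ is a hyperbolic zero of $X$. Thus $p_j$ is a hyperbolic zero of $X_j$ for large $j$, contrary to \eqref{eq:nohyp}. So $\pi$ is continuous at every $p$ with $\pi(p)\ne\infty$.

Suppose next that $S(p)=\emptyset$ and $x_j=\pi(p_j)\to x\in\Sigma$. Then $b_j+B_j\theta(x_j)=0$ for large $j$, so again $b=0$ and $B\ne0$. By Lemma \ref{lem:S}(ii), the eigenvalues of $B_j$ are eigenvalues of $DX_j(p_j)$. In the limit, $p$ is a hyperbolic zero of $X$, contrary to \eqref{eq:nohyp}. So $\pi$ is continuous everywhere.

For $p\in\Sigma$ we have $S(p)=\{p\}$. For $p\in\partial\Omega\setminus\Sigma$ we have $L_p=L$ and $S(p)=\emptyset$. Hence $\pi|_{\partial\Omega}$ collapses the complement of the ball $\Sigma$ to a point and has degree one modulo two. This is impossible, because $\partial\Omega$ is null-homologous in $\Ob$.
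\end{proof}

In the plane the dimension count fails, and a different argument is needed.

\begin{lemma}\label{lem:2d}
If $d=2$ and (H) holds, then $\bigcup_{q\in\Omega}S(q)$ is dense in $\Sigma$.
\end{lemma}

\begin{proof}
Suppose that an open arc $U\subset\Sigma$ misses this union. Replace $L$ by $\{X\in L:\res X\in\A(U)\}$. By \eqref{eq:nohyp} and Lemma \ref{lem:S}(i),
\begin{align}\label{eq:2dass}
 \text{no $X\in L$ has a hyperbolic zero in $\Omega$,}\qquad \res L_q=\A(U)\ \text{ for all }q\in\Omega .
\end{align}
Fix $x\in U$, a coordinate $\theta$ centered at $x$, and $X_0,\dots,X_3\in L$ with $\res X_i=\theta^i\partial_\theta$ near $x$. Extend $\theta$ to coordinates $(\theta,s)$ near $x$ in which $X_0=\partial_\theta$ and $\Omega=\{s>0\}$. Below, $q\in\Omega$ is close to $x$, and all limits refer to $q\to x$.

\emph{Step 1.} We claim that $X_0(q),X_1(q)$ is a basis of $\R^2$. We also claim that, for $X\in L$ with $\res X=f\partial_\theta$,
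\begin{align}\label{eq:ab}
 X(q)=a_X(q)X_0(q)+b_X(q)X_1(q),\qquad a_X(q)\to f(0),\quad b_X(q)\to f'(0).
\end{align}
We may assume $f(0)=f'(0)=0$. Let $a_jX_0+b_jX_1+c_jX$ vanish at $q_j\to x$, where $(a_j,b_j,c_j)$ are unit vectors converging to $(a,b,c)$. Evaluation at $x$ gives $a=0$. The derivative of the limit field at $x$ has the eigenvalue $b$, so $b=0$ by \eqref{eq:2dass}. Hence $|c_j|\to1$. This excludes a relation between $X_0(q_j)$ and $X_1(q_j)$ alone, and it proves \eqref{eq:ab}.

\emph{Step 2.} We claim that the matrices $DX(q)$, $X\in L_q$, have a common kernel line. They form a linear space $\mathfrak h_q$, and by \eqref{eq:2dass} they have trace zero and nonnegative determinant. So $\mathfrak h_q$ meets the plane of symmetric trace-free matrices only in $0$, and $\dim\mathfrak h_q\le1$.

For $i=2,3$, put $Z_i^q=X_i-a_{X_i}(q)X_0-b_{X_i}(q)X_1\in L_q$. We express matrices in the basis $X_0(q),X_1(q)$. For $Z\in L_q$, the columns of $DZ(q)$ are the coordinates of $[X_0,Z](q)$ and $[X_1,Z](q)$. Therefore \eqref{eq:ab} yields
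\[
 H_q:=DZ_2^q(q)\to H:=\begin{pmatrix}0&0\\2&0\end{pmatrix},\qquad DZ_3^q(q)\to0 .
\]
Hence $\mathfrak h_q=\R H_q$, and $DZ_3^q(q)=c_qH_q$ with $c_q\to0$. The field $Z=Z_3^q-c_qZ_2^q$ and its derivative vanish at $q$. For every $Y\in L$, the bracket $[Y,Z]$ thus lies in $L_q$ and has derivative $D^2Z(q)(Y(q),\cdot)$ at $q$. It follows that
\[
 D^2Z(q)(w,w')=\ell(w)H_qw'
\]
for a linear form $\ell$. We have $\ell\ne0$, because the matrix of $D[X_0,Z](q)$ tends to $3H$ by \eqref{eq:ab}. The symmetry of $D^2Z(q)$ now shows that $H_q$ vanishes on $\ker\ell$. So $H_q$ has rank one. Its kernel depends smoothly on $q$ and does not contain $X_0(q)$. It is therefore spanned by a field $W=\partial_s+\varrho(\theta,s)\partial_\theta$, with $\varrho$ smooth for $s>0$.

\emph{Step 3.} Let $X\in L$. The combination $X-a_X(q)X_0-b_X(q)X_1$, with coefficients frozen at $q$, belongs to $L_q$. So its derivative at $q$ annihilates $W(q)$. Differentiating the identity in \eqref{eq:ab} along $W$ therefore gives $Wa_X=Wb_X=0$. Hence $L_q$ is constant along the integral curves of $W$.

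\emph{Step 4.} Choose a box $|\theta|\le\delta$, $0\le s\le\delta'$, in which the previous steps apply and such that $X_2\ne0$ on the sides $|\theta|=\delta$. For $q$ close to $x$, also $Z_2^q\neq0$ on these sides. Follow the integral curve of $W$ from $q$ in the direction of decreasing $s$. By Step 3, all of $L_q$ vanishes on this curve, so the curve cannot reach the sides. It therefore continues as $s\to0$ and accumulates at a point of $U$. This point is a common zero of $\res L_q$, which contradicts \eqref{eq:2dass}.
\end{proof}

\subsection{Realization by small cycles}

Let $\mathcal L$ be the Lie algebra generated by the fields $X_g$ on $\Ob\times\R^N$. For $X\in\mathcal L$, the $m$-component is independent of $x$. On $\partial\Omega$, the $x$-component is a field $\res X\in\A(\Sigma)$ independent of $m$, and $\res$ is a homomorphism. Its kernel $\mathcal I$ is spanned by the fields
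\begin{align}\label{eq:span}
 [X_{g_1},[\dots[X_{g_j},K(g,g')]\dots]],\qquad K(g,g')=[X_g,X_{g'}]-X_{[g,g']},\quad j\ge0 .
\end{align}
Indeed, these fields lie in $\mathcal I$. Together with the $X_g$ they span a space that is invariant under brackets with all $X_g$, and this space is therefore $\mathcal L$. Finally, $\res X_g=g$.

Fix $\varepsilon>0$. A sliding cycle has a \emph{return map}, the corresponding composition of flows $e^{tX_g}$. Cycles can be concatenated and reversed without increasing the amplitude. So the return maps of sliding cycles of amplitude less than $\varepsilon$ form a group $\mathcal G$. We let maps of the form $(x,m)\mapsto(\varphi(x,m),m'(m))$ act on one of the following manifolds $\mathcal Z$:
\begin{itemize}
\item on $\Omega\times\R^N\times GL(d)$ or $\partial\Omega\times\R^N\times GL(d)$, by $(x,m,F)\mapsto(\varphi,m',D_x\varphi\,F)$;
\item if $N=0$, on a product $\Omega\times\dots\times\Omega$, componentwise.
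\end{itemize}
A hat denotes the induced map or vector field on $\mathcal Z$. The next lemma adapts the arguments of \cite{AS,Sussmann}.

\begin{lemma}\label{lem:orbit}
Let $Y\in\mathcal L$ satisfy $\hat Y(z)\in\{\hat X(z):X\in\mathcal I\}$ for all $z\in\mathcal Z$. Then every integral curve of $\hat Y$ lies in a single orbit of $\mathcal G$.
\end{lemma}

\begin{proof}
Let $T_z$ be the set of velocities $\frac{d}{d\sigma}\hat h_\sigma(z)|_{\sigma=0}$, where $h_\sigma\in\mathcal G$ is a smooth family of diffeomorphisms, defined for small $|\sigma|$, with $h_0=\id$. Composition and rescaling of families show that $T_z$ is a vector space. Conjugation shows that $\dim T_z$ is constant on orbits.

Let $g,g'\in\A(\Sigma)$ and $g''=(e^{sg})_*g'$. The map
\[
 h_{s,\sigma}=e^{-sX_g}\circ e^{-\sigma X_{g''}}\circ e^{sX_g}\circ e^{\sigma X_{g'}}
\]
is the return map of a sliding cycle. So is $c^{-1}\circ h_{s,\sigma}\circ c$ for $c=e^{t_jX_{g_j}}\circ\dots\circ e^{t_1X_{g_1}}$, and this map belongs to $\mathcal G$ when all parameters are small. It is the identity for $\sigma=0$, and its derivative in $\sigma$ there is
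\[
 c^*\big(X_{g'}-(e^{sX_g})^*X_{g''}\big).
\]
The value at $z$ of the induced field lies in $T_z$. By (A), it is smooth in $s,t_1,\dots,t_j$. Differentiating once in each of these variables at zero gives the field \eqref{eq:span}, up to sign. Hence $\hat X(z)\in T_z$ for all $X\in\mathcal I$, and so $\hat Y(z)\in T_z$ for all $z$.

Now fix $z$, and choose families $h^1,\dots,h^l$ whose velocities form a basis of $T_z$. The map
\[
 \Psi(\sigma_1,\dots,\sigma_l)=\hat h^1_{\sigma_1}\circ\dots\circ\hat h^l_{\sigma_l}(z)
\]
embeds a small ball into the orbit of $z$. Its partial derivatives at $\sigma$ lie in $T_{\Psi(\sigma)}$, and they span this space because its dimension is $l$. Thus $\hat Y$ is tangent to the image of $\Psi$, and the integral curve through $z$ stays in this image for small positive and negative times. So the orbit is locally constant, hence constant, along every integral curve.
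\end{proof}

\subsection{Exponential distortion and inverted cells}

\begin{theorem}\label{thm:exp}
Assume (A), and if $d=2$ assume also (K). For every $\varepsilon>0$ there are a sliding cycle of amplitude less than $\varepsilon$, a point $p\in\Ob$ and a constant $c>0$ with the following property. If the cycle is repeated periodically, the solution of \eqref{eq:flow}, \eqref{eq:rule} satisfies
\[
 \varphi_n(p)=p,\qquad \kappa(\varphi_n)\ge\|D\varphi_n(p)^{-1}\|\ge e^{cn}\qquad\text{for all }n\in\mathbb N .
\]
\end{theorem}

\begin{proof}
The fields in $\mathcal L$ whose $m$-component vanishes at $m_0$ form a subalgebra $\mathcal L^0$ of codimension at most $N$. By Lemma \ref{lem:codim}, there is a coordinate ball $\Sigma'\subset\Sigma$ with $\A(\Sigma')\subset\res\mathcal L^0$. Let $L$ consist of the restrictions to $\Ob\times\{m_0\}$ of all $X\in\mathcal L^0$ with $\res X\in\A(\Sigma')$. This is a Lie algebra of vector fields on $\Ob$ with $\res L=\A(\Sigma')$.

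We claim that (H) fails for $L$. For $d\ge3$ this is Lemma \ref{lem:3d}. Let $d=2$ and assume (H). By Lemma \ref{lem:2d}, infinitely many $x\in\Sigma'$ belong to some $S(q)$ with $q\in\Omega$. For such $x,q$ and for $g\in\A(\Sigma')$, the conditions $R(m_0)g=0$ and $(E(m_0)g)(q)=0$ imply $g(x)=0$. So $g\mapsto g(x)$ is a linear combination of these $N+2$ functionals. By (K), infinitely many Dirac measures then lie in a space of dimension at most $N$ modulo $L^1_{\mathrm{loc}}(\Sigma')$. This is impossible.

Hence there is $Y\in\mathcal I\cap\mathcal L^0$ whose restriction to $\Ob\times\{m_0\}$ has a hyperbolic zero $p$. Let $B$ be its derivative at $p$. The integral curve of $\hat Y$ through $(p,m_0,I)$ is $t\mapsto(p,m_0,e^{tB})$. Choose $t$ such that $e^{tB}$ has an eigenvalue of modulus $e^{-c}<1$. Lemma \ref{lem:orbit} provides a sliding cycle of amplitude less than $\varepsilon$ with $m_1=m_0$, $\varphi_1(p)=p$ and $D\varphi_1(p)=e^{tB}$. Since the hidden state returns, $\varphi_n$ is the $n$-th iterate of $\varphi_1$. Thus $D\varphi_n(p)=e^{ntB}$.
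\end{proof}

\begin{remark}
Exponential growth is the fastest possible here, since $\kappa(\varphi_1^n)\le\kappa(\varphi_1)^n$. Smoothness in (A) cannot be replaced by Lipschitz continuity. On the unit ball, the classical cone extension $(Eg)(x)=|x|\,g(x/|x|)$ gives $\varphi_t(x)=|x|\,\gamma_t(x/|x|)$ for all sliding motions.
\end{remark}

We now turn to fixed meshes. A \emph{mesh of size $h$} is a conforming simplicial mesh of a polyhedral domain $\Omega_h$, with cell diameters at most $h$. We require that its boundary nodes lie on $\partial\Omega$, that its other nodes lie in $\Omega$, and that $\Omega_h$ differs from $\Omega$ only within distance $h$ of $\partial\Omega$. The nodes move with $\varphi_t$, and the cells remain straight.

\begin{theorem}\label{thm:tangle}
Let $d\geq2$ and $N=0$, and assume (A) and (K).
\begin{itemize}
\item[(i)] For every $g\in\A(\Sigma)$, every finite set $P\subset\Omega$ and every $\varepsilon>0$, there is a sliding cycle of amplitude less than $\varepsilon$ with $\varphi_1=e^{X_g}$ on $P$.
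\item[(ii)] Suppose that the second fundamental form of $\partial\Omega$ does not vanish identically on $\Sigma$. Then there is $h_0>0$ with the following property. For every mesh of size $h\le h_0$ and every $\varepsilon>0$, some sliding cycle of amplitude less than $\varepsilon$ produces a cell of nonpositive oriented volume.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $z=(p_1,\dots,p_l)\in\Omega^l$, and let $\mathcal L_z$ consist of the fields in $\mathcal L$ that vanish at all $p_i$. If $\res\mathcal L_z$ had a common zero $x\in\Sigma$, the components of $f\mapsto f(x)$ would be linear combinations of the components of the maps $f\mapsto(Ef)(p_i)$. This contradicts (K). By Lemma \ref{lem:codim}, there is thus $X\in\mathcal L_z$ with $\res X=g$. The field $X_g-X\in\mathcal I$ agrees with $X_g$ at all $p_i$. Since $z$ was arbitrary, Lemma \ref{lem:orbit} applies to $Y=X_g$.

(ii) Near a point with nonzero second fundamental form, we find $x,x'$ in one component of $\Sigma$ whose midpoint $y$ is not on $\partial\Omega$. Fix $g\in\A(\Sigma)$ with $e^g(x)=x'$, and put $\Phi=e^{X_g}$. By (i), there is a cycle of amplitude less than $\varepsilon$ that moves every interior node $p$ to $\Phi(p)$. The boundary nodes return to their initial positions. The resulting piecewise affine map $\Phi_h$ does not depend on $\varepsilon$.

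Suppose that $\det D\Phi_h>0$ on all cells, for a sequence of meshes with $h\to0$. Since $\Phi_h=\id$ on $\partial\Omega_h$, the mapping degree shows that almost every point of $\Omega_h$ has exactly one preimage, and almost every other point has none.

Follow the normal line through $x$ outwards from the point at depth $3h$, until it meets $\partial\Omega_h$. The cells that meet this segment form a connected complex with both interior and boundary nodes. So some cell $T_h$ at distance $O(h)$ from $x$ has an edge from a boundary node to an interior node. The image of the midpoint of this edge tends to $y$.

If $y\notin\Ob$, then $\Phi_h(T_h)\setminus\Omega_h$ has positive measure for small $h$, a contradiction. If $y\in\Omega$, take a closed ball $B\subset\Omega$ centered at $\Phi^{-1}(y)$. For small $h$ it is disjoint from $T_h$. As $\Phi_h\to\Phi$ uniformly on $B$, the degree shows that $\Phi_h(B)$ contains a fixed neighborhood of $y$. Then $\Phi_h(B)\cap\Phi_h(T_h)$ has positive measure, which is again a contradiction.
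\end{proof}

\section{Class 2: Stiffened and Hybrid PDE-NN Extensions}\label{sec:stiff}

A stiffened technique has access to the whole accumulated deformation, so it is not covered by section \ref{sec:domain}. We consider \eqref{eq:flow} with
\begin{align}\label{eq:stiff}
 -\dv(\mathsf C\,Dv_t)=0\ \text{ in }\Omega_t,\qquad
 \mathsf CG=\alpha G\quad\text{or}\quad \mathsf CG=\lambda(\tr G)I+\mu(G+G^\top).
\end{align}
The coefficients $\alpha>0$, or $\lambda\ge0$ and $\mu>0$, are arbitrary smooth functions on $\Ob\times\R^d\times GL^+(d)$. At the point $\varphi_t(\xi)$ they are evaluated at $(\xi,\varphi_t(\xi),D\varphi_t(\xi))$. No growth condition is imposed. In particular, they may blow up at any rate when cells collapse.

In reference coordinates, $V=\partial_t\varphi_t$ solves $\dv(\mathsf A\,DV)=0$, where
\begin{align}\label{eq:A}
 \mathsf AH=(\det F)\,\big(\mathsf C(HF^{-1})\big)F^{-\top},\qquad F=D\varphi_t .
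\end{align}
By Korn's inequality and Schauder theory, \eqref{eq:flow}, \eqref{eq:stiff} is thus an ordinary differential equation with smooth right-hand side on the orientation-preserving $C^{1,1/2}$ embeddings of $\Ob$. In particular, solutions are unique.

Our plan is to magnify a boundary point until the accumulated deformation looks affine, and to compress the mesh there by a fixed factor. We choose coordinates such that $0\in\Sigma$, with inner normal $e_d$. For $r>0$ let $U_r=\Omega/r$, and let $U_0=\{z_d>0\}$. On these domains we use the norm
\[
 \|f\|_Y=\|f\|_{L^2}+\|f\|_{L^\infty}+[f]_{C^{0,1/2}} .
\]
Consider a tensor field $\mathsf C$ of the form in \eqref{eq:stiff} with $\alpha$ or $\mu$ bounded below. If $\dv(\mathsf C\,DV+f)=0$ in $U_r$, $V=0$ on $\partial U_r$ and $DV\in L^2$, then
\begin{align}\label{eq:schauder}
 \|DV\|_Y\le C\|f\|_Y .
\end{align}
For all small $r\ge0$, the constant depends only on $\Omega$, the lower bound and the $C^{0,1/2}$ norm of $\mathsf C$. Indeed, the Lax--Milgram lemma and Korn's first inequality give existence, uniqueness and the $L^2$ bound. The other two terms are then bounded by the interior and boundary Schauder estimates on balls of unit size \cite[Ch.~5]{GM}, which are uniform because $\partial U_r$ is uniformly smooth.

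\subsection{The half-space problem}

Fix $F_0\in GL^+(d)$. Let $\mathsf C_0=\mathsf C(0,0,F_0)$ and $\mathsf C'[G]=\partial_F\mathsf C(0,0,F_0)[GF_0]$. The variation of \eqref{eq:A} under a further deformation with gradient $I+\tau G_1$, applied to $G_2$, is
\[
 T(G_1,G_2)=\mathsf C'[G_1]G_2+(\tr G_1)\mathsf C_0G_2-\mathsf C_0(G_2G_1)-(\mathsf C_0G_2)G_1^\top .
\]
For $g_1,g_2\in C_c^\infty(\R^d)^d$, let $v_1,v_2,K$ be the solutions with square integrable gradient of
\begin{align}\label{eq:half}
\begin{aligned}
 \dv(\mathsf C_0Dv_j)&=0&&\text{in }U_0,&\qquad v_j&=g_j&&\text{on }\partial U_0,\\
 -\dv(\mathsf C_0DK)&=f:=\dv\big(T(Dv_1,Dv_2)-T(Dv_2,Dv_1)\big)&&\text{in }U_0,& K&=0&&\text{on }\partial U_0 .
\end{aligned}
\end{align}
We set $Q_{F_0}(g_1,g_2)=\dv K(0)$. By \eqref{eq:schauder}, this bilinear form extends continuously to Schwartz functions, and it depends continuously on $F_0$. The next lemma says that no choice of $\mathsf C'$ can cancel it.

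\begin{lemma}\label{lem:half}
For every $F_0\in GL^+(d)$, the form $Q_{F_0}$ is not zero.
\end{lemma}

\begin{proof}
Dividing $\mathsf C$ by a constant, we may assume that $\alpha=1$, or $\mu=1$, at $(0,0,F_0)$. We use complex data and extend all operations, including the dot product, complex linearly in each argument. Let $\omega=ie_1-e_d$, so that $\omega\cdot\omega=0$ and $\omega\cdot\bar\omega=2$. For $0<s_1<s_2$ put
\[
 \zeta_1=s_1\bar\omega,\quad\zeta_2=s_2\omega,\quad\zeta=\zeta_1+\zeta_2,\qquad v_j=a_je^{\zeta_j\cdot z}.
\]
We first compute the solution $K$ that has tangential frequency $(s_2-s_1)e_1$ and decays as $z_d\to\infty$. Note that $\dv K=\partial_dK_d$ on $\partial U_0$.

\emph{Harmonic case.} Here $T(G_1,G_2)=b(G_1)G_2-G_2(G_1+G_1^\top)$ for a real linear form $b$. Therefore
\[
 \dv T(Dv_1,Dv_2)=(\zeta_1\cdot\zeta_2)\big(b(a_1\otimes\zeta_1)-a_1\cdot\zeta_1-2a_1\cdot\zeta_2\big)a_2\,e^{\zeta\cdot z},
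\]
while $\dv T(Dv_2,Dv_1)$ is parallel to $a_1$. Take $a_1=e_1$ and $a_2=e_d$. We multiply $-\Delta K_d=f_d$ by $e^{-(s_2-s_1)z_d}$ and integrate along the $z_d$-axis. This gives
\[
 \dv K(0)=\frac{f_d(0)}{2s_2}=s_1\big(s_1(b(e_1\otimes\bar\omega)+i)-2is_2\big),
\]
which is nonzero for large $s_2$.

\emph{Elastic case.} Take $a_1=\bar\omega$ and $a_2=\omega$. The $v_j$ are harmonic and divergence free, so they solve the homogeneous system. Their gradients $G_j$ are symmetric and trace free. Hence the variation of $\lambda$ drops out, $\mathsf C_0G_j=2G_j$, and $\mathsf C_0$ annihilates the skew-symmetric matrix $G_2G_1-G_1G_2$. With a real linear form $b$ we obtain
\[
 T(G_1,G_2)-T(G_2,G_1)=2b(G_1)G_2-2b(G_2)G_1-2(G_2G_1-G_1G_2).
\]
Writing $\nu=b(\omega\otimes\omega)$, we find
\[
 f=4s_1s_2(A\omega+B\bar\omega)e^{\zeta\cdot z},\qquad A=\bar\nu s_1-2s_2,\quad B=2s_1-\nu s_2 .
\]
Let $\beta=(\lambda+1)/(\lambda+3)>0$. The function
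\[
 w=\big(e_d-\beta(s_2-s_1)z_d\,\bar\omega\big)e^{(s_2-s_1)\bar\omega\cdot z}
\]
solves $\Delta w+(\lambda+1)\nabla\dv w=0$, and its tangential frequency is opposite to that of $K$. Testing the equation for $K$ with $w$ gives
\begin{align*}
 (\lambda+2)\dv K(0)=\int_0^\infty f\cdot w\,dz_d
 &=-4s_1s_2\int_0^\infty\big(A+B+2\beta(s_2-s_1)Az_d\big)e^{-2s_2z_d}\,dz_d\\
 &=-\frac{2s_1}{s_2}\Big(s_2(A+B)+\beta(s_2-s_1)A\Big).
\end{align*}
The last bracket is a quadratic polynomial in $(s_1,s_2)$. Its coefficients of $s_1^2$ and $s_2^2$ are $-\beta\bar\nu$ and $-(\nu+2+2\beta)$, which cannot both vanish. So $\dv K(0)\ne0$ for some $0<s_1<s_2$.

\emph{Localization.} The tangential frequencies $-s_1e_1$ and $s_2e_1$ and their sum are nonzero. Near them, the decaying solutions depend continuously on the frequencies. Take boundary data whose Fourier transforms are $a_j$ times smooth approximate identities at these two frequencies. By superposition, $Q_{F_0}$ converges to the value computed above as the supports shrink. Hence $Q_{F_0}\ne0$ on complex Schwartz data. We conclude by taking real and imaginary parts and by the density of $C_c^\infty$.
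\end{proof}

\subsection{Magnification of a boundary point}

Let $\varphi$ be a $C^{1,1/2}$ diffeomorphism of $\Ob$ with $\varphi=\id$ on $\partial\Omega$, and let $F_0=D\varphi(0)$. Let $g_1,g_2\in C_c^\infty(B_R(0))^d$. We write the subsequent states of the mesh as $\psi\circ\varphi$ with $\psi(x)=x+r\,w(x/r)$. Here $w$ belongs to the Banach space
\[
 \mathcal W_r=\{w\in C^{1,1/2}(\overline{U_r})^d: w=0\text{ on }\partial U_r\setminus B_R(0)\},\qquad\|w\|=\|Dw\|_Y .
\]
If the boundary moves with velocity $\partial_t\gamma_t=g_j^r:=r\,g_j(\cdot/r)$, then \eqref{eq:flow}, \eqref{eq:stiff} becomes $\dot w=V_j(w)$, where
\begin{align}\label{eq:Vj}
 \dv\big(\mathsf A(w)\,DV_j(w)\big)=0\ \text{ in }U_r,\qquad V_j(w)=g_j\ \text{ on }\partial U_r .
\end{align}
The tensor $\mathsf A(w)$ is given by \eqref{eq:A} with $F=I+Dw(z)$ and with $\mathsf C$ evaluated at
\[
 \big(\xi,\ rz+rw(z),\ (I+Dw(z))D\varphi(\xi)\big),\qquad\xi=\varphi^{-1}(rz).
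\]
Let $K^r=V_2'(0)V_1(0)-V_1'(0)V_2(0)$ be the Lie bracket of $V_1$ and $V_2$ at $w=0$.

\begin{lemma}\label{lem:zoom}
For all $M$, $g_1$ and $g_2$, there are $\rho,C>0$ with the following property. If $\kappa(\varphi)\le M$ and $r$ is sufficiently small, depending on $\varphi$, then $V_1,V_2$ are smooth vector fields on $\{w\in\mathcal W_r:\|w\|<\rho\}$, and they are bounded by $C$ together with their first two derivatives. On this ball, $\psi$ is an embedding. Moreover,
\[
 \dv K^r(0)\to Q_{F_0}(g_1,g_2)\qquad\text{as }r\to0 .
\]
\end{lemma}

\begin{proof}
The values of $D\varphi$ lie in a compact subset of $GL^+(d)$ that depends only on $M$. The H\"older seminorm of $z\mapsto(\xi,rz,D\varphi(\xi))$ is at most $1$ for small $r$. Hence \eqref{eq:schauder} holds for $\mathsf A(0)$ with a constant that depends on $\varphi$ only through $M$.

The inner metric of $\Omega$ is comparable to the Euclidean one. Therefore $\|rw\|_{C^{0,1/2}}\le C\|w\|$, and $\psi$ is an embedding if $\|w\|$ is small. It follows that $w\mapsto\mathsf A(w)$ is smooth from a ball of fixed radius into $C^{0,1/2}$, with uniformly bounded derivatives up to order two. Functions in $C^{0,1/2}$ are multipliers for $\|\cdot\|_Y$. A Neumann series based on \eqref{eq:schauder} gives the first assertion.

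The boundary values of $V_j(w)$ do not depend on $w$, so $K^r=0$ on $\partial U_r$. With $v_j^r=V_j(0)$, differentiation of \eqref{eq:Vj} gives
\[
 \dv\big(\mathsf A(0)DK^r+\mathsf A'(0)[v_1^r]Dv_2^r-\mathsf A'(0)[v_2^r]Dv_1^r\big)=0 .
\]
The gradients of $v_1^r,v_2^r,K^r$ are bounded in $\|\cdot\|_Y$, and $\partial U_r$ converges locally smoothly to $\partial U_0$. After flattening the boundary, these functions therefore converge locally in $C^1$ along subsequences, up to the boundary. The limits $v_1,v_2,K$ have square integrable gradients. Locally uniformly, we have $\mathsf A(0)\to\mathsf C_0$, $rv_j^r\to0$ and $\mathsf A'(0)[v_j^r]\to T(Dv_j,\cdot)$. So the limits solve \eqref{eq:half}. By uniqueness, the whole family converges.
\end{proof}

\subsection{Unbounded distortion}

\begin{theorem}\label{thm:stiff}
For every choice of the coefficients in \eqref{eq:stiff} and every $\varepsilon>0$, there is a boundary motion $(\gamma_t)_{t\ge0}$ of amplitude less than $\varepsilon$ with the following properties. We have $\gamma_n=\id$ for all $n\in\mathbb N$, and $\|\gamma_t-\id\|_{C^k}\to0$ as $t\to\infty$. The solution of \eqref{eq:flow}, \eqref{eq:stiff} exists for all times, and
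\[
 \sup_{n\in\mathbb N}\kappa(\varphi_n)=\infty .
\]
\end{theorem}

\begin{proof}
Fix $M$. We claim that there is $\delta\in(0,1)$ with the following property. From every state $\varphi$ as above with $\kappa(\varphi)\le M$, cycles of arbitrarily small amplitude lead to states $\tilde\varphi$ with
\begin{align}\label{eq:ratchet}
 \det D\tilde\varphi(0)\le(1-\delta)\det D\varphi(0).
\end{align}
By Lemma \ref{lem:half}, continuity in $F_0$ and compactness, there are finitely many pairs $(g_1,g_2)$ such that, for each such $\varphi$, one of them satisfies $Q_{F_0}(g_1,g_2)<-2$. Choose this pair. Then choose $r$ so small that Lemma \ref{lem:zoom} applies, that $\dv K^r(0)\le-1$, and that $g_j^r|_{\partial\Omega}$ is supported in $\Sigma$. All constants below are independent of $\varphi$ and $r$.

Follow $V_1$, $V_2$, $-V_1$ and $-V_2$, each for a short time $\eta$. The boundary positions are of the form $\id+a_1g_1^r+a_2g_2^r$ with $0\le a_j\le\eta$, and they return to $\id$. By Taylor expansion and the bounds of Lemma \ref{lem:zoom}, this cycle maps a state $w$ with $\|w\|\le\rho/2$ to
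\[
 w+\eta^2K^r+O(\eta^2\|w\|+\eta^3).
\]
Start at $w=0$ and repeat the cycle $J$ times, where $J\eta^2=\tau$. If $\tau$ and $\eta$ are small, then $\|w\|\le C(\tau+\eta)\le\rho/2$ throughout. The final state is $w=\tau K^r+O(\tau^2+\tau\eta)$, and therefore
\[
 \det(I+Dw(0))\le1-\tau+C(\tau^2+\tau\eta).
\]
Fix $\tau$ so small that in addition $C\tau\le1/4$. For all large $J$, the right-hand side is at most $1-\tau/2$. The amplitude tends to zero as $J\to\infty$, since $r$ is fixed. This proves \eqref{eq:ratchet} with $\delta=\tau/2$.

Since $\kappa(\varphi)\le M$ implies $\det D\varphi(0)\ge M^{-d}$, finitely many such steps lead to a state with $\kappa>M$. We do this successively for $M=2,3,\dots$, with amplitudes that are less than $\varepsilon$ and tend to zero.
\end{proof}

The motions constructed so far are tailored to the technique. Without stiffening, no tailoring is needed. Let $\mathcal P$ be the set of all $1$-periodic boundary motions, with the $C^\infty$ topology. These motions need be neither small nor tangential.

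\begin{theorem}\label{thm:generic}
Let the coefficients in \eqref{eq:stiff} be constant, and let $x_0\in\Sigma$. For all $\gamma$ in an open and dense subset of $\mathcal P$, there is $\Lambda\ne0$ such that
\[
 \det D\varphi_n(x_0)=e^{\Lambda n},\qquad \|D\varphi_n(x_0)\|\,\|D\varphi_n(x_0)^{-1}\|\ge e^{|\Lambda|n}\qquad\text{for all }n\in\mathbb N .
\]
\end{theorem}

\begin{proof}
We may assume $x_0=0$. The velocity $v_t$ now depends only on $\gamma_t$ and $\partial_t\gamma_t$. It is smooth and periodic, so $\varphi_t$ exists for all times. For a boundary position $\gamma$ and a function $g:\partial\Omega\to\R^d$, let $\vartheta_\gamma(g)=\dv v(\gamma(0))$, where $v$ solves \eqref{eq:stiff} with $v\circ\gamma=g$. Pulling back to a fixed domain shows that $\vartheta$ is a smooth one-form. Liouville's formula gives
\[
 \det D\varphi_n(0)=e^{n\Lambda(\gamma)},\qquad\Lambda(\gamma)=\int_0^1\vartheta_{\gamma_t}(\partial_t\gamma_t)\,dt .
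\]
The matrix $D\varphi_n(0)$ is the identity on the tangent space of $\partial\Omega$. So it has the eigenvalues $1$ and $e^{n\Lambda}$, which gives the second estimate. The set $\{\Lambda\ne0\}$ is open, and it remains to prove that it is dense.

Apply Lemma \ref{lem:zoom} with $\varphi=\id$. The derivative of the function $\log\det(I+Dw(0))$ along $V_j$ is $\vartheta(g_j^r)$. Its derivative along the bracket of $V_1$ and $V_2$ at $w=0$ is therefore
\[
 d\vartheta_{\id}(g_1^r,g_2^r)=\dv K^r(0).
\]
By Lemmas \ref{lem:half} and \ref{lem:zoom}, this is nonzero for suitable $g_1$, $g_2$ and small $r$.

Suppose that $\Lambda$ vanishes on a nonempty open subset of $\mathcal P$, and let $\gamma$ belong to it. For $\chi\in C_c^\infty(0,1)$, the derivative of $\Lambda$ in the direction $\chi(t)g_1^r$ is
\[
 0=\int_0^1\chi(t)\,d\vartheta_{\gamma_t}(g_1^r,\partial_t\gamma_t)\,dt .
\]
Hence $d\vartheta_{\id}(g_1^r,\partial_t\gamma_t|_{t=0})=0$. The same holds for $\gamma_t+\sigma\sin(2\pi t)g_2^r$ with small $\sigma\ne0$. Subtraction gives $d\vartheta_{\id}(g_1^r,g_2^r)=0$, a contradiction.
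\end{proof}

\section{Application to mesh motion techniques for FSI}\label{sec:examples}

\textbf{Classical extensions.} The harmonic, linear elastic and biharmonic Dirichlet problems with constant coefficients satisfy (A) by elliptic regularity, and (K) through their Poisson kernels. Theorems \ref{thm:exp} and \ref{thm:tangle} apply to their incremental versions, and Theorem \ref{thm:generic} applies to the first two. In particular, raising the order of the equation does not remove the accumulation.

\textbf{Learned corrections.} The second approach of \cite{HHZK} adds a term $l\cdot\mathcal N_\theta(\xi,u_{\mathrm{harm}},\nabla u_{\mathrm{harm}})$ to the harmonic extension, where $l$ vanishes on the boundary. There it is applied to the total displacement. Suppose that it is applied to increments on the current domain instead, that $l$ and the activation function are smooth, and that a zero increment receives no correction. Its linearization satisfies (A) and (K), so Theorems \ref{thm:exp} and \ref{thm:tangle} hold for all weights. A network may also read $g$ at finitely many sensor points, because we can remove these points from $\Sigma$.

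\textbf{Stiffening and the hybrid PDE-NN approach.} Jacobian-based stiffening \cite{STB} corresponds to multiplying the Lam\'e parameters in \eqref{eq:stiff} by a negative power of $\det D\varphi$ and a weight depending on $\xi$. Strategy 2 of \cite{HHZK} corresponds to the coefficient $\alpha(\theta,\|D\varphi-I\|^2)$, which is smooth and positive. By Theorem \ref{thm:stiff}, no stiffening exponent and no training of $\theta$ gives a bound on the distortion that holds for all small boundary motions. The more general coefficient $\bar\alpha(\theta,\xi,u,\nabla u)$ considered in \cite{HHZK} does not give one either, as long as it is smooth and positive.

\textbf{Techniques that are not affected.} If the mesh is a function of the total boundary displacement, it is restored after every cycle. This is the case for Strategy 1 of \cite{HHZK} and for the nonlinear equation that underlies the tangential method of \cite{SS}, as long as the solution stays on one branch. The time derivative of such a method is also of the form \eqref{eq:flow}, but it uses the full linearization of the nonlinear equation and not merely a lagged coefficient. Strategy 3 of \cite{HHZK} and the method of \cite{TSTT} escape our results by returning to a fixed or stored configuration.

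\section{Conclusion}

We showed that accumulated distortion cannot be removed by the choice of the extension operator within two large classes of incremental techniques. Domain-based operators degenerate exponentially under small periodic motions, even with a finite-dimensional memory. Harmonic and elastic extensions reach unbounded distortion however their coefficients are stiffened or trained. A learned technique with a long-time guarantee therefore needs a structural ingredient beyond these classes, such as a total formulation or a reset.

The results concern smooth domains, exact extension velocities and prescribed boundary motions. They do not predict the rate of degeneration in a particular coupled simulation. We also leave open whether the motion in Theorem \ref{thm:stiff} can always be chosen periodic.

\appendix
\section{Counterexample}\label{sec:counter}

We show that (K) cannot be omitted from Theorem \ref{thm:exp} when $d=2$. The construction starts from the natural action of interval diffeomorphisms on pairs of points; cf.\ \cite{CM} for such actions of homeomorphism groups.

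Let $\Sigma$ be a short open arc, which we identify with $(0,1)$. Remove the three corners from the triangle $\{(a,b):0\le a\le b\le1\}$. To $g\in C_c^\infty(0,1)$ we assign the field
\[
 Eg=g(a)\partial_a+g(b)\partial_b .
\]
It is tangent to the three sides and vanishes near the corners. Now glue the side $a=0$ to the diagonal by $(0,\theta)\sim(\theta,\theta)$. Across the seam we use coordinates $(\theta,\sigma)$ given by
\[
 (a,b)=(-\sigma,\theta)\ \text{ for }\sigma\le0,\qquad (a,b)=\big(\theta,\ \theta+\exp(-e^{1/\sigma})\big)\ \text{ for }\sigma>0 .
\]
In these coordinates $Eg=g(\theta)\partial_\theta+e(\theta,\sigma)\partial_\sigma$, where
\[
 e=-g(-\sigma)\ \text{ for }\sigma\le0,\qquad e=\sigma^2e^{-1/\sigma}\,\frac{g(b)-g(a)}{b-a}\ \text{ for }\sigma>0 .
\]
Both expressions vanish to infinite order at $\sigma=0$. So $Eg$ is a smooth, compactly supported field on the glued surface, and it depends continuously on $g$.

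The glued surface is a closed half-plane with one interior point removed. Its boundary is the side $b=1$, on which $Eg=g$. We embed it onto a relatively open subset of $\Ob$ such that $(a,1)$ goes to $a\in\Sigma$, and we extend $Eg$ by zero. This operator satisfies (A) with $N=0$. For a sliding motion, the solution of \eqref{eq:flow} is
\[
 \varphi_t(a,b)=(\gamma_t(a),\gamma_t(b))
\]
on the glued surface, and it is the identity elsewhere. Hence every sliding cycle restores the mesh exactly.

\end{document}
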